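# Safe Regions Admitted by Homogeneous Lyapunov Functions: Ellipsoids and Lagrangian Systems with Actuator Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lagrangian system can be guided along a path plan by confining it to obstacle-free ellipsoids while a quadratic Lyapunov function decreases, with neither constraint relaxed. We ask whether the ellipsoidal shape matters. A Lyapunov function *admits* a region if every state that follows the region's boundary, at any speed, can be steered safely to the waypoint without increasing the function. We consider compact regions with smooth connected boundary in $\mathbb R^n$, $n\ge2$, and unconstrained control of the $r$-th derivative of position.

For $r=2$, one quadratic function admits all convex regions. For $r=3$ and $n\ge3$, a region is admitted by some continuous homogeneous function if and only if it is an ellipsoid. For $r=3$ and $n=2$, the admitted regions are exactly the ovals of nonnegative affine curvature, and quadratic functions admit only ellipses. For $r\ge4$, no homogeneous function admits any region.

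For $r=3$, the ellipsoids of a path plan can share one homogeneous function exactly when they are homothetic. For $r\ge3$, every continuous proper Lyapunov candidate fails on all sufficiently thin spheroids around a given segment through the waypoint, even at low speed.

## I. INTRODUCTION

A planner and a feedback controller communicate through a description of the free space. Barbosa, Lindemann, Dimarogonas and Tumova [1] use a chain of ellipsoids for this purpose. Each ellipsoid yields a higher-order Control Barrier Function (CBF) [2], and a quadratic Control Lyapunov Function (CLF) is translated from waypoint to waypoint. Both enter a quadratic program (QP) as hard constraints.

Ellipsoids appear in [1] as a convenient choice. The goal of this paper is to determine whether they can do anything that other smooth shapes cannot. The answer depends on the order $r$ of the model. Rigid robots under force control have $r=2$, motor dynamics give $r=3$ [3], and elastic joints give $r=4$ [4].

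Several works study the compatibility of CLFs and CBFs. In [5], a given pair is tested by solving optimization problems, including for high relative degree. In [6], compatible pairs are verified and synthesized numerically, and [7] gives converse theorems. The recent paper [8] characterizes the stabilizing linear gains that satisfy higher-order barrier conditions for *affine* constraints. It is also known that the barrier of an ellipsoid fails at its center at high speed [1, Lemma 1], and [9] discusses a related failure. To our knowledge, the curved regions that allow a monotone Lyapunov function have not been classified.

Our argument uses three older ideas. The first is the speed limit that an acceleration bound imposes along a path [10]. The second is the link between planar motion with tangential jerk, the one-third power of curvature, and affine geometry [11], [12]. The third is the Maschke–Pick–Berwald characterization of quadrics [13].

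The approach for $r=3$ is as follows. At high speed, a nonincreasing homogeneous function acts as a bound on acceleration. A robot that needs all of this acceleration to follow the boundary cannot afford to need more an instant later. The same holds in the opposite direction of travel, so an inequality becomes an identity. This identity determines the shape of the boundary.

In contrast with tests for a given CLF–CBF pair, our obstructions apply to every controller and every barrier tuning. They hold on open sets of initial states and require no differentiability of the Lyapunov function. Our positive results construct motions from boundary-following states. They do not assert that the QP is feasible on the whole safe set of the barrier.

## II. PRELIMINARIES

Throughout, $n\ge2$, and the current waypoint is the origin. The Appendix contains the proofs. We consider

$$p^{(r)}=f(X)+g(X)u,\qquad X=(p,\dot p,\dots,p^{(r-1)})\in\mathbb R^{rn},\tag{1}$$

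where $f,g$ are continuous, $g$ is invertible, and $u\in\mathbb R^n$ is unconstrained. We write $v=\dot p$ and $a=\ddot p$. A *motion* is a curve with locally Lipschitz $p^{(r-1)}$. Equivalently, it is a trajectory of (1) under a locally bounded input.

### A. Regions

**Definition 1.** A *region* is a compact set $\mathcal C=\{h\ge0\}$ with $0\in\operatorname{Int}\mathcal C$, where $h\in C^\infty(\mathbb R^n)$, the boundary $\partial\mathcal C=\{h=0\}$ is connected, and $\nabla h\ne0$ on it.

An ellipsoid has $h(p)=1-(p-p_c)^TA(p-p_c)$ with $A\succ0$. Ellipsoids are *homothetic* if their matrices are proportional. For $p\in\partial\mathcal C$ and $v$ in the tangent space $T_p$, define

$$Q(v)=-D^2h(p)[v,v],\qquad G(p,v,a)=D^3h(p)[v,v,v]+3D^2h(p)[v,a].$$

Differentiating $h(p(t))=0$ shows that every curve in $\partial\mathcal C$ satisfies

$$\nabla h\cdot a=Q(v),\qquad \nabla h\cdot\dddot p=-G(p,v,a).\tag{2}$$

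A planar region is an *oval* if its curvature $\kappa$ is positive. Regard $\kappa$ as a function of the angle $\theta$ of the inner normal. The *affine curvature* of the oval is then $\kappa\,(\kappa^{1/3}+(\kappa^{1/3})'')$. It is nonnegative everywhere exactly when $\kappa^{1/3}$ is the support function of a convex body.

**Fact 1** (Maschke–Pick–Berwald; see [13]). Let $n\ge3$, and let $Q$ be nondegenerate on a connected open part of $\partial\mathcal C$. Suppose that at each of its points the cubic $D^3h[v,v,v]$ on $T_p$ equals $Q(v)$ times a linear form. Then this part lies in a nondegenerate quadric.

### B. Control Lyapunov Functions

A *candidate* is a continuous, positive definite, proper function $V(X)$. It is *homogeneous* if, for some $d>0$, $V(\ell X)=\ell^dV(X)$ for all $\ell>0$. Positive definite quadratic forms and all norms, including polyhedral ones, are homogeneous candidates.

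### C. Control Barrier Functions

A *tuning* consists of smooth extended class $\mathcal K$ functions $\alpha_1,\dots,\alpha_r$. Set $\psi_0=h$ and $\psi_j=\dot\psi_{j-1}+\alpha_j(\psi_{j-1})$. The constraint $\psi_r\ge0$ keeps the set $\mathcal S=\{\psi_0\ge0,\dots,\psi_{r-1}\ge0\}$ invariant [2].

**Definition 2.** A state is *grazing* if $h=\dot h=\dots=h^{(r-1)}=0$ there.

Grazing states are exactly the states of curves in $\partial\mathcal C$. At such a state, $\psi_0,\dots,\psi_{r-1}$ vanish and have independent differentials. Hence, for every tuning, the state belongs to $\mathcal S$, and each of its neighborhoods meets $\operatorname{Int}\mathcal S$.

## III. PROBLEM FORMULATION

No tuning can exclude the grazing states, so they provide a test that depends only on $V$ and $\mathcal C$.

**Definition 3.** A candidate $V$ *admits* $\mathcal C$ if, from every grazing state, some motion remains in $\mathcal C$, satisfies $X(t)\to0$, and has $V(X(t))$ nonincreasing.

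**Definition 4.** Let $\gamma>1$. A candidate $V$ has a *forced overshoot* $\gamma$ at a grazing state if no motion starting in some fixed neighborhood of that state satisfies

$$p(t)\in\mathcal C\quad\text{and}\quad V(X(t))\le\gamma V(X(0))\qquad\text{for all }t\ge0.\tag{3}$$

A forced overshoot implies that $V$ does not admit $\mathcal C$. It also implies that, for every tuning, the unrelaxed QP generates no motion on $[0,\infty)$ from a nonempty open subset of $\mathcal S$.

**Problem 1.** For each $r\ge2$, determine which regions are admitted by a homogeneous candidate, and when one candidate can be reused along a path plan.

## IV. SOLUTION

We first derive an identity that the boundary must satisfy when $r=3$. We then classify the regions, and finally turn to switching and to thin ellipsoids.

### A. A boundary identity

Let $K$ be a convex body with $0\in\operatorname{Int}K$, and let $H(\nu)=\max_{w\in K}\nu\cdot w$ be its support function. The function $H$ is differentiable almost everywhere. Where it is, $\nabla H(\nu)$ is the unique maximizer.

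**Lemma 1.** Let $h$ be smooth, with $h(p)=0$ and $\nu=\nabla h(p)\neq0$, and suppose that $w=\nabla H(\nu)$ exists. Let $v\in T_p$ satisfy $Q(v)=H(\nu)$ and $G(p,v,w)<0$. Then, for all small $t>0$,

$$p+tv+\tfrac12t^2K\subset\{h<0\}.$$

For $r=3$, associate with a homogeneous candidate the body

$$K_V=\operatorname{conv}\{a:V(0,0,a)\le1\}.$$

**Lemma 2.** Let $r=3$, and let $V$ be a homogeneous candidate with no forced overshoot on $\mathcal C$. Let $H$ be the support function of $K_V$. At every $p\in\partial\mathcal C$ where $Q$ is positive definite and $\xi=\nabla H(\nabla h)/H(\nabla h)$ exists,

$$G\big(p,v,Q(v)\xi\big)=0\qquad\text{for all }v\in T_p.\tag{4}$$

By (2), identity (4) says that a boundary curve accelerating along $\xi$ has tangential jerk. In particular, it does not depend on the choice of $h$.

**Example 1.** For an ellipsoid, take $K=\mathcal C-p_c$. Then $\xi$ is parallel to $p-p_c$, so $D^2h[v,\xi]=0$ for tangent $v$. Since $D^3h=0$, identity (4) holds.

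**Lemma 3.** Let $n=2$, and regard $H$ and $\kappa$ as functions of $\theta$. At a point where $\kappa>0$ and $H$ is differentiable, (4) is equivalent to $(H^3/\kappa)'=0$.

### B. Admitted regions

**Theorem 1.** Let $\mathcal C\subset\mathbb R^n$ be a region.

**(a)** If $r=2$ and $\mathcal C$ is convex, then $V=|p|^2+|p+v|^2$ admits $\mathcal C$.

**(b)** Let $r=3$.

- For $n\ge3$, some homogeneous candidate admits $\mathcal C$ if and only if $\mathcal C$ is an ellipsoid.
- For $n=2$, some homogeneous candidate admits $\mathcal C$ if and only if $\mathcal C$ is an oval of nonnegative affine curvature.
- For every $n\ge2$, some quadratic candidate admits $\mathcal C$ if and only if $\mathcal C$ is an ellipsoid.

In the positive cases, $V$ can be chosen to be a convex CLF. In the negative cases, every candidate of the stated class has a forced overshoot.

**(c)** If $r\ge4$, then for every homogeneous candidate and every $\gamma>1$ there is a grazing state with forced overshoot $\gamma$.

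### C. Switching

In [1], the same CLF is translated to each new waypoint. For $r=3$, this restricts the ellipsoids that a planner may return. Write $|y|_A^2=y^TAy$.

**Theorem 2.** Let $r=3$. If a homogeneous candidate $V$ admits an ellipsoid $\mathcal C$, then $K_V$ is a dilate of $\mathcal C-p_c$. Conversely,

$$V=6|p|_A^2+\tfrac32|p+v|_A^2+\tfrac12|a+3v+2p|_A^2\tag{5}$$

admits every ellipsoid whose matrix is proportional to $A$ and whose interior contains the waypoint.

Hence the ellipsoids of a path plan with interior waypoints are admitted by translates of one homogeneous candidate if and only if they are homothetic.

### D. Thin ellipsoids

The preceding obstructions use homogeneity and large states. In narrow corridors, neither is needed. Fix a segment with the origin in its relative interior, and let $x$ be an endpoint. Let $\mathcal E_\varepsilon$ be the spheroid with this segment as major axis and all other semi-axes equal to $\varepsilon$.

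**Theorem 3.** Let $r\ge3$, let $V$ be any candidate, and let $c>V(x,0,\dots,0)$. There is $\gamma>1$ such that, for all small $\varepsilon$, $V$ has a forced overshoot $\gamma$ at a grazing state of $\mathcal E_\varepsilon$ with $V<c$. The speed of this state tends to zero with $\varepsilon$. For $r\ge4$, any $\gamma>1$ can be prescribed.

### E. Discussion

Homogeneity cannot be dropped from Theorem 1(b). Transporting (5) by a diffeomorphism of $\mathbb R^n$ that fixes the origin gives a candidate that admits the image of an ellipsoid. That candidate is tailored to one region, and Theorem 3 shows that no candidate admits all ellipsoids.

Polytopes with one affine barrier per face lie outside Definition 1 and behave differently. With $\alpha_j(s)=k_js$, the stable closed loop $\prod_j(\frac{d}{dt}+k_j)p=0$ satisfies the constraint of every half-space containing the waypoint; compare [8]. For $r\ge3$, our results therefore give a reason to consider such barriers, additional state constraints, or a relaxed CLF constraint.

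## V. CASE STUDIES

Both case studies have $n=2$ and $r=3$.

The first is a rounded triangle with radius of curvature $\rho(\theta)=1+\epsilon\cos3\theta$, where $0\le\epsilon<1$. For $H=\rho^{-1/3}$,

$$H+H''=\rho^{-7/3}\,(1+5\epsilon\cos3\theta+4\epsilon^2).$$

The bracket has minimum $(1-\epsilon)(1-4\epsilon)$. Thus a homogeneous candidate admits this region exactly when $\epsilon\le1/4$. A quadratic candidate does so only when $\epsilon=0$.

The second shows a mismatch between the CLF and the ellipse. Take (5) with $A=I$, and let $h=\frac12(1.01-p_1^2-100p_2^2)$. The state

$$p=(1,\,0.01),\qquad v=(0.2,\,-0.2),\qquad a=(-3.61,\,-0.43)$$

is grazing. It has $V\approx9.23$, which is below the value $V\approx9.50$ of the rest state at the same position. Write $j=\dddot p$. For every tuning, the barrier constraint at this state is $j_1+j_2\le-23.634$. Consequently,

$$\dot V=2.7003-1.01\,(j_1+j_2)>26,$$

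and the unrelaxed QP is infeasible.

## VI. CONCLUSION

For force-controlled systems, one quadratic Lyapunov function admits every smooth convex region. With one more integrator, homogeneous functions admit exactly the ellipsoids in dimension at least three, and exactly the ovals of nonnegative affine curvature in the plane. With two or more additional integrators, they admit no region. Future work includes computing the least possible overshoot for a given shape and adding input bounds.

## APPENDIX

The letters $c$ and $M$ denote positive constants that may change from line to line, except for the level $c$ in Theorem 3.

*Proof of Lemma 1.* Suppose that $h(p+tv+\frac12t^2w_t)\ge0$ with $w_t\in K$ along a sequence $t\downarrow0$. Taylor's formula gives

$$0\le\tfrac12t^2\big(\nu\cdot w_t-H(\nu)\big)+\tfrac16t^3G(p,v,w_t)+O(t^4).$$

The first term is nonpositive. Hence $\nu\cdot w_t\to H(\nu)$ and $\liminf G(p,v,w_t)\ge0$. The maximizer is unique, so $w_t\to w$. This contradicts $G(p,v,w)<0$. ∎

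*Proof of Lemma 2.* Suppose that (4) fails. Its left side is a cubic form in $v$. We may therefore choose $v$ with $Q(v)=H(\nabla h)$ and $G(p,v,w)<0$, where $w=\nabla H(\nabla h)$. Since $w$ is an extreme point of $K_V$, we have $V(0,0,w)\le1$. By Lemma 1 and compactness, there are $t_0>0$ and $\ell>1$ such that

$$p+t_0v+\tfrac12t_0^2\,\ell K_V\subset\{h<0\}.\tag{6}$$

Fix $1<\gamma<\ell^d$. The state $(p,Lv,L^2w)$ is grazing for every $L>0$.

Consider a motion that starts near this state and satisfies (3), and set $y(\tau)=p(\tau/L)$. By homogeneity,

$$V(y/L^2,\,y'/L,\,y'')\le\gamma+o(1),$$

where $o(1)$ refers to $L\to\infty$ and $(y,y',y'')(0)\to(p,v,w)$. Properness bounds $y''$, and hence also $y'$ and $y$ on $[0,t_0]$. Uniform continuity then gives $V(0,0,y'')\le\ell^d$, so $y''\in\ell K_V$ on $[0,t_0]$.

Now $y(t_0)=y(0)+t_0y'(0)+\frac12t_0^2\bar w$, where $\bar w\in\ell K_V$ is a weighted mean of $y''$. By (6), $y(t_0)\notin\mathcal C$. Thus $V$ has a forced overshoot for large $L$, a contradiction. ∎

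*Proof of Lemma 3.* Let $N(\theta)$ be the inner unit normal and let $T=-N'$. A boundary curve with signed speed $\sigma$ has $\dot\theta=\kappa\sigma$ and

$$v=\sigma T,\qquad a=\dot\sigma T+\kappa\sigma^2N,\qquad N\cdot\dddot p=3\kappa\sigma\dot\sigma+\kappa\kappa'\sigma^3.$$

By homogeneity, it suffices to test (4) when $a=\nabla H(N)=HN-H'T$. This means $\kappa\sigma^2=H$ and $\dot\sigma=-H'$. Then $N\cdot\dddot p=\sigma(\kappa'H-3\kappa H')$, and (2) gives the claim. ∎

The positive results rest on two further lemmas.

**Lemma 4.** For each convex region there is $\eta>0$ with the following property. Let $k,m>0$ with $k^2>4m$. Let $p\in\partial\mathcal C$ and $v\in T_p$, with $|v|^2\le\eta m$. Then the solution of $\ddot y+k\dot y+my=0$ starting at $(p,v)$ lies in $\operatorname{Int}\mathcal C$ for all $t>0$.

*Proof.* Let $b$ be the scalar solution with $b(0)=0$ and $\dot b(0)=1$, and let $s(t)=m\int_0^tb$. For $t>0$ we have $b>0$ and $0<s<1$, and

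$$y=(1-s)p+bv.\tag{7}$$

The energy bound $\dot b^2+mb^2\le1$ gives $b^2=2\int_0^tb\dot b\le2s/m$. Hence $|bv|^2\le2\eta s$.

By convexity, $(1-s)p$ is at distance at least $cs$ from $\partial\mathcal C$, so $h((1-s)p)\ge cs$. Since $v$ is tangent at $p$, we also have $|\nabla h((1-s)p)\cdot bv|\le Ms|bv|$. Therefore

$$h(y)\ge s\,\big(c-M\sqrt{2\eta}-2M\eta\big),$$

which is positive for small $\eta$. ∎

For the next lemma, let $r=3$, and let $\mathcal C$ be convex with $Q$ positive definite everywhere. Let the support function $H$ of $K$ be smooth away from the origin. Assume that either $n=2$ or $K$ is a centered ellipsoid.

Let $F$ be half the square of the gauge of $K$. Fix $k\ge3$, and let $U(p,v)$ be a positive definite quadratic form whose derivative along $\ddot p+k\dot p+2p=0$ is negative definite. Define

$$V=U(p,v)+F(z),\qquad z=a+kv+2p.\tag{8}$$

This is a convex homogeneous candidate. Under the linear feedback $\dot z=-\mu z$ with $\mu$ large, Young's inequality gives $\dot V\le-c|X|^2$. So $V$ is a CLF.

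By (2), motions in $\partial\mathcal C$ satisfy

$$\nabla h\cdot z=\lambda:=Q(v)+2\nabla h\cdot p,\qquad \nabla h\cdot\dot z=-G(p,v,z-2p)-2kQ(v).\tag{9}$$

Write $H_\pm=H(\pm\nabla h)$, where $\pm$ is the sign of $\lambda$. The unique minimizer of $F$ on the hyperplane $\nabla h\cdot z=\lambda$ is

$$z^*(p,v)=|\lambda|\,\nabla H(\pm\nabla h)/H_\pm ,$$

which is locally Lipschitz in $(p,v)$. By optimality, $F$ has a subgradient at $z^*$ parallel to $\nabla h$. By Euler's identity, the only such subgradient is $q^*=\lambda\nabla h/H_\pm^2$.

Along a Lipschitz curve, for almost every $t$, we have $\frac{d}{dt}F(z)=q\cdot\dot z$ for all $q\in\partial F(z)$. Hence a boundary motion with $z=z^*$ has $\dot V=R(p,v)$ almost everywhere, where $R$ is the continuous function

$$R=\dot U\big|_{z=z^*}-\frac{\lambda}{H_\pm^2}\Big(G(p,v,z^*-2p)+2kQ(v)\Big).\tag{10}$$

**Lemma 5.** In this setting, suppose that a closed subset $\mathcal R$ of the tangent bundle $T\partial\mathcal C$ has two properties:

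1. Outside $\mathcal R$, we have $R\le-c_0$ for a constant $c_0>0$.
2. On $\mathcal R$, we have $\lambda<0$, and the solution of $\ddot y+k\dot y+2y=0$ starting at $(p,v)$ lies in $\operatorname{Int}\mathcal C$ for all $t>0$.

Then (8) admits $\mathcal C$.

*Proof.* We construct the motion in three steps. If the initial $(p,v)$ lies in $\mathcal R$, only the third is used.

*Step 1: align the acceleration.* The vector $e_0=z(0)-z^*(0)$ is tangent. Skip this step if $e_0=0$. Otherwise, let $e(p)$ be the orthogonal projection of $e_0$ onto $T_p$, and prescribe

$$z=z^*(p,v)+(1-t/\delta)\,e(p),\qquad 0\le t\le\delta.$$

By (9), this defines a locally Lipschitz differential equation on $T\partial\mathcal C$. For small $\delta$, its solution stays outside $\mathcal R$, with $p,v,a$ bounded uniformly in $\delta$. For almost every $t$ and every $q\in\partial F(z)$,

$$\dot V=\dot U+q\cdot\beta-q\cdot e/\delta,\qquad\beta=\dot z^*+(1-t/\delta)\dot e.$$

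Here $\dot U$, $q$ and $\beta$ are uniformly bounded. Convexity gives

$$0\le F(z)-F(z^*)\le(1-t/\delta)\,q\cdot e.\tag{11}$$

We claim that $\dot V<0$ almost everywhere when $\delta$ is small. If not, choose $\delta\to0$ and times $t<\delta$ at which these formulas hold and $\dot V\ge0$. Then $0\le q\cdot e=O(\delta)$. By (11) and uniqueness of the minimizer, $z\to z^*(0)$.

Along a subsequence, $q$ converges to a subgradient at $z^*(0)$ that is orthogonal to $e_0$. If $n=2$, this limit is parallel to $\nabla h$. If $K$ is a centered ellipsoid, $F$ has only one subgradient. In both cases the limit is $q^*(0)$. Since $q^*\cdot e=0$, equation (9) gives

$$\dot V\le\dot U+q\cdot\beta=\dot U+q^*\cdot\dot z+o(1)\longrightarrow R(p(0),v(0))<0.$$

This contradiction proves the claim.

*Step 2: slide.* Continue with $z=z^*(p,v)$. Outside $\mathcal R$ we have $\dot V\le-c_0$. Since $V$ is proper and nonnegative, the motion reaches $\mathcal R$ in finite time.

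*Step 3: leave the boundary.* Reset time to zero. Let $p,v,z,\lambda$ denote the current values, so that $(p,v)\in\mathcal R$ and $\nabla h\cdot z=\lambda<0$. Apply $\dot z=-\mu z$. For large $\mu$, $V$ decreases to zero, so only safety remains to be checked. With $y,b,s$ as in (7) and $m=2$, the position is

$$p(t)=y(t)+\phi(t)z,\qquad\phi(t)=\int_0^tb(t-\tau)e^{-\mu\tau}d\tau.$$

Since $0\le b(t)\le\min(t,1)$, we have $0\le\phi\le\min(t^2/2,1/\mu)$ and

$$\tfrac12t^2-\phi\ge\int_{t/2}^t(t-\tau)(1-e^{-\mu\tau})\,d\tau\ge\tfrac18t^2(1-e^{-\mu t/2}).$$

Also $b=t+O(t^2)$ and $s=t^2+O(t^3)$. For $t\le1$, Taylor's formula therefore gives, uniformly in $\mu$,

$$h(p(t))=-\lambda\big(\tfrac12t^2-\phi\big)+O(t^3)\ge t^2\Big[\tfrac18|\lambda|(1-e^{-\mu t/2})-Mt\Big].$$

Choose $t_0\in(0,1]$ with $Mt_0\le|\lambda|/16$, and require $e^{-\mu t_0/2}\le\frac12$. The bracket is concave in $t$, vanishes at $0$, and is nonnegative at $t_0$. Thus the motion is safe on $[0,t_0]$.

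For $t\ge t_0$, the curve $y$ stays in a compact subset of $\operatorname{Int}\mathcal C$, by property 2 and because $y\to0$. Since $\phi\le1/\mu$, the motion is also safe there for large $\mu$.

The acceleration is continuous at both junctions and locally Lipschitz in each step, so the concatenation is a motion. ∎

*Proof of Theorem 1.*

**(a)** Put $z=p+v$ and apply $\dot z=-\mu z$ with $\mu>1$. Then $\dot V=-2|p|^2+2p\cdot z-2\mu|z|^2$ is negative definite. The position satisfies $\ddot p+(1+\mu)\dot p+\mu p=0$. By Lemma 4, the motion from a given grazing state is safe once $\mu\ge|v(0)|^2/\eta$.

**(b), necessity.** Suppose that $V$ is homogeneous and has no forced overshoot. Let $\Omega$ be a component of the open subset of $\partial\mathcal C$ on which $Q$ is positive definite. This subset is nonempty, since it contains the points farthest from the origin. The Gauss map is a local diffeomorphism on $\Omega$, so Lemma 2 gives (4) at almost every point of $\Omega$.

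Let $n\ge3$. Identity (4) reads

$$D^3h[v,v,v]=-3Q(v)\,D^2h[v,\xi].$$

Since $\xi$ is bounded, divisibility by $Q$ passes to limits and holds throughout $\Omega$. By Fact 1, $\Omega$ lies in a nondegenerate quadric. Such a quadric is a closed smooth hypersurface with nowhere vanishing Gauss curvature. By continuity, $Q$ is positive definite on the closure of $\Omega$, so $\Omega$ is closed. Connectedness gives $\Omega=\partial\mathcal C$. A compact component of a nondegenerate quadric is an ellipsoid.

Let $n=2$. By Lemma 3, the locally Lipschitz function $H^3/\kappa$ is constant on $\Omega$. Hence $\kappa$ is bounded away from zero there, and again $\Omega=\partial\mathcal C$. So $\mathcal C$ is an oval, and $\kappa^{1/3}$ is a multiple of the support function $H$. Its affine curvature is therefore nonnegative.

If, in addition, $V$ is quadratic, then $K_V$ is a centered ellipse. By Example 1 and Lemma 3, the curvature of $K_V$ is also a multiple of $H^3$. The function $\kappa(\theta)$ determines an oval up to translation, so $\mathcal C$ is an ellipse.

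**(b), sufficiency.** For an ellipsoid, take $K=\mathcal C-p_c$, which makes (8) quadratic. For an oval of nonnegative affine curvature, take the body with support function $H=\kappa^{1/3}$. In both cases (4) holds everywhere, and we verify the hypotheses of Lemma 5.

Convexity gives $\nabla h\cdot p<0$ on $\partial\mathcal C$. Together with Lemma 4, this shows that $\mathcal R=\{|v|\le v_0\}$ has property 2 for a small $v_0>0$ independent of $k$. Choose

$$U=\Lambda\big(|p|^2+\tfrac12|v|^2+p\cdot v/k\big),\qquad\Lambda>0.$$

For $k\ge3$, differentiation and the bound $|p\cdot v|\le|p|^2/k+k|v|^2/4$ give

$$\dot U\le\Lambda\big(-\tfrac k2|v|^2-|p|^2/k+(v+p/k)\cdot z\big).$$

On $T\partial\mathcal C$, with constants independent of $k$ and $\Lambda$,

$$|z^*|+|\lambda|\le M(1+|v|^2),\qquad\lambda/H_\pm^2\ge c|v|^2-M,\qquad|G(p,v,z^*-2p)|\le M|v|.$$

The last bound is where (4) is used. If $\lambda\ge0$, then $z^*-2p$ equals $Q(v)\xi$ plus a bounded vector, and the cubic terms of $G$ cancel. If $\lambda<0$, then $v$ and $z^*$ are bounded.

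Substituting into (10) gives

$$R\le(M-\Lambda/2)\,k|v|^2-ck|v|^4+M(1+\Lambda)(1+|v|)^3.$$

Take $\Lambda=2M$, and then take $k$ so large that $R\le-1$ whenever $|v|\ge v_0$. This is property 1.

**(c)** Take $p\in\partial\mathcal C$ and a unit vector $e\in T_p$. Consider the state $(p,0,\dots,0,L^{r-2}e,0)$, whose only nonzero derivative has order $r-2$. It is grazing, because $h(p+t^{r-2}e)=O(t^{2r-4})$ and $2r-4\ge r$.

By homogeneity, (3) implies $|p^{(r-1)}(t)|\le ML^{r-2}$ for $L\ge1$, with $M$ depending on $\gamma$. Therefore, for fixed $T$,

$$p(T/L)=p+\frac{T^{r-2}}{(r-2)!}\,e+O(1/L).$$

Choose $T$ and then $L$ so large that this point has distance at least one from $\mathcal C$. The point remains outside $\mathcal C$ for all sufficiently close initial states. ∎

*Proof of Theorem 2.* Let $H_0$ be the support function of $\mathcal C-p_c$. For quadratic $h$, identity (4) says that $\xi$ is parallel to $p-p_c$. Thus $\nabla H$ is parallel to $\nabla H_0$ almost everywhere. Euler's identity gives $\nabla(H/H_0)=0$ almost everywhere. The locally Lipschitz function $H/H_0$ is then constant on $\mathbb R^n\setminus\{0\}$, which proves the first claim.

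For the converse, a linear change of coordinates and a rescaling reduce to the case in which $A=I$ and $\mathcal C$ is a unit ball with $|p_c|<1$. Take $h=\frac12(1-|p-p_c|^2)$. For $p\in\partial\mathcal C$, put $\nu=p-p_c$ and $\omega=\nu\cdot p$. The condition $|p_c|<1$ becomes $|p|^2<2\omega$.

The function (5) has the form (8), with $k=3$, with $K$ the unit ball, and with

$$\dot U=-6|p|^2-6|v|^2+3(p+v)\cdot z.$$

Here $\lambda=|v|^2-2\omega$ and $z^*=-\lambda\nu$, so (10) becomes

$$R=-6|p|^2-6|v|^2-\lambda\,(6|v|^2+6p\cdot v+3\omega).$$

The bracket is at least $6|v+p/2|^2$, and it is bounded on $\{\lambda\le0\}$. Moreover, $|p|\ge1-|p_c|$. Hence $\mathcal R=\{\lambda\le-\epsilon\}$ has property 1 of Lemma 5 for small $\epsilon>0$.

With $\sigma=1-e^{-t}$, the solution (7) is $y=(1-\sigma^2)p+\sigma(1-\sigma)v$. Thus

$$|y-p_c|^2-1=\sigma^2\big(|\sigma p-(1-\sigma)v|^2-2\omega\big).$$

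On $\mathcal R$, both $|p|^2$ and $|v|^2$ are less than $2\omega$. The right side is therefore negative for $t>0$, which is property 2. ∎

*Proof of Theorem 3.* Let $e=x/|x|$, let $2\ell$ be the length of the segment, and put $\delta=2\varepsilon^2/\ell$. Write $p=x+\delta\zeta$, where $\zeta=s-ye$ and $s\perp e$. In these coordinates,

$$\mathcal E_\varepsilon=\{h_\varepsilon\ge0\},\qquad h_\varepsilon=y-|s|^2-(\varepsilon/\ell)^2y^2.$$

Rescale time by $t=\delta^{1/(r-1)}\tau$. Then $p^{(j)}=\delta^{1-j/(r-1)}\zeta^{(j)}$ for $1\le j\le r-1$. Hence, uniformly over bounded rescaled states,

$$X=(x,0,\dots,0,\zeta^{(r-1)})+o(1)\qquad\text{as }\varepsilon\to0.\tag{12}$$

Near any point of the paraboloid $\{h_0=0\}$, the surfaces $\{h_\varepsilon=0\}$ are graphs over $s$ that converge smoothly. Every grazing state $J$ of $h_0$ is therefore a limit of grazing states of $h_\varepsilon$. It suffices to find $J$ near which $V<c$ and (3) is impossible for small $\varepsilon$. The statement about speed then follows from (12).

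*Case $r=3$.* Fix $c'$ with $V(x,0,0)<c'<c$. The convex body

$$K_{c'}=\operatorname{conv}\{a:V(x,0,a)\le c'\}$$

contains a ball around the origin. Let $H$ be its support function. Choose a point $\zeta$ of the paraboloid with $|s|$ large, such that $H$ is differentiable at $\nu=\nabla h_0=-e-2s$. Put $w=\nabla H(\nu)$.

The component $w_\perp$ orthogonal to $e$ is nonzero. Otherwise $H(\nu)=\nu\cdot w\le\max_{K_{c'}}|a|$, which is false for large $|s|$.

For tangent $v$, we have $Q(v)=2|v_\perp|^2$ and $G(\zeta,v,w)=-6v_\perp\cdot w_\perp$. Choose $v_\perp$ to be the positive multiple of $w_\perp$ for which $Q(v)=H(\nu)$. Then $J=(\zeta,v,w)$ is grazing and $G<0$. Also $V(x,0,w)\le c'$, because $w$ is an extreme point of $K_{c'}$.

By Lemma 1 and compactness, there are $\tau_0>0$ and $c''>c'$ such that

$$\zeta+\tau_0v+\tfrac12\tau_0^2K_{c''}\subset\{h_0<0\}.$$

Fix $1<\gamma<c''/c'$. A motion that starts near $J$ and satisfies (3) has bounded acceleration, so its rescaled state is bounded on $[0,\tau_0]$. By (12), its acceleration lies in $K_{c''}$ on this interval when $\varepsilon$ is small. As in the proof of Lemma 2, the motion is then outside $\mathcal E_\varepsilon$ at $\tau_0$, contradicting (3).

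*Case $r\ge4$.* Fix $\gamma>1$, and let $B$ bound $|p^{(r-1)}|$ on $\{V\le\gamma c\}$. Take a unit vector $e'\perp e$ and the state $J=(0,\dots,0,Le',0)$ at the vertex of the paraboloid. It is grazing, as in the proof of Theorem 1(c). By (12), $V<c$ near $J$ for small $\varepsilon$.

Under (3), the point $\zeta(1)$ lies within distance $B+1$ of $Le'/(r-2)!$, provided the initial state is close to $J$. If $L$ is chosen large in terms of $B$, then $h_\varepsilon(\zeta(1))<0$, a contradiction. ∎
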